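\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\title{Differential Variance Inference Beyond the Product-Rate Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference between the variances of two potential outcomes reveals treatment effect heterogeneity even if no effect modifier was recorded. Boileau et al.\ (2025) give asymptotically linear estimators of such contrasts, provided that the propensity score error times each outcome regression error is $o_P(n^{-1/2})$. We weaken this requirement whenever the conditional average treatment effect is constant, as it is under their null hypothesis and when all effect modifiers are missing. The error of the conditional mean then enters squared, and the resulting rate is minimax for generic nuisance learners. If the propensity score, conditional mean and conditional variance have H\"older exponents $\beta$, $\alpha_1$ and $\alpha_2$ in dimension $d$, we show that the threshold for root-$n$ inference is $\beta+\min(2\alpha_1,\alpha_2)=d/2$. Existing higher-order estimators require $\beta+\min(\alpha_1,\alpha_2)>d/2$. The variance difference can therefore be root-$n$ estimable in models where the average treatment effect is not. This is the second-order case of an exact threshold that we establish for contrasts of conditional cumulants of every order, with or without a constant conditional effect. One estimator attains it without knowledge of the exponents or smoothness of the covariate density.
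\end{abstract}

\section{Introduction}

Comparisons of two treatments usually begin with the average treatment effect (ATE) and turn to the conditional average treatment effect (CATE) to learn whether patients respond differently. The CATE sees only the heterogeneity that recorded covariates explain. When the variables that modify the effect are missing, it can be constant although individual effects vary widely.

\citet{boileau} address this situation by comparing the variances of the potential outcomes. They show that unequal variances refute a hypothesis they call \emph{second-moment homogeneity}, and they construct one-step and targeted estimators of the variances. Their main inferential result, Theorem~4, establishes asymptotic linearity under conditions that include
\begin{equation}\label{eq:old}
\|g_n-g\|_2\,\|\bar Q_n-\bar Q\|_2=o_P(n^{-1/2}),\qquad
\|g_n-g\|_2\,\|\bar Q^{2}_n-\bar Q^{2}\|_2=o_P(n^{-1/2}).
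\end{equation}
Here $g$ is the propensity score, and $\bar Q$ and $\bar Q^2$ are the regressions of the outcome and of its square on treatment and covariates.

Higher-order influence functions relax \eqref{eq:old} under smoothness. A counterfactual mean can be estimated efficiently once the H\"older exponents of its two nuisance functions sum to more than $d/2$ \citep{robins08,liu}, and it cannot be estimated at the root-$n$ rate when they sum to less \citep{robins09}. Applying those estimators to the outcome and its square gives the weakest conditions for differential variance inference of which we are aware. Both approaches, however, require enough regularity to estimate the ATE at the root-$n$ rate.

We show that less is needed. When the CATE is constant, one regression can be subtracted from the outcomes of both arms without changing the difference of their variances. The squared error of that regression is then common to the two arms and cancels, up to its product with the propensity score error. Theorem~\ref{thm:al} uses this to weaken \eqref{eq:old}, and Theorem~\ref{thm:opt} shows that its rate is optimal. Theorem~\ref{thm:main} gives the exact smoothness threshold, for variances and for all higher cumulants. Table~\ref{tab} compares the conditions. The null hypothesis itself makes the CATE constant, so tests are valid under the weaker conditions with no added assumption. We also show that, for estimating the marginal variance difference, the gain disappears once even linear CATEs are allowed.

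\begin{table}[h]
\centering
\caption{Conditions for root-$n$ inference about the variance difference under a constant CATE. The last column takes $\alpha_1=\beta$ and a constant noise variance in each arm.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Condition & Special case\\
\midrule
\citet{boileau}, with rate-optimal fits & $\beta\min(\alpha_1,\alpha_2)>d^2/4$ & $\beta>d/2$\\
\citet{liu}, applied to $Y$ and $Y^2$ & $\beta+\min(\alpha_1,\alpha_2)>d/2$ & $\beta>d/4$\\
Corollary~\ref{cor:var} (sharp) & $\beta+\min(2\alpha_1,\alpha_2)>d/2$ & $\beta>d/6$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:form} defines and identifies the estimands. Section~\ref{sec:inf} presents the estimators, their asymptotic properties and the resulting tests. Section~\ref{sec:disc} relates the results to earlier work and describes their limits. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

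\subsection{Differential Variance Estimands}

Let $W$ be a vector of baseline covariates, $A\in\{0,1\}$ the treatment, and $Y^{(0)},Y^{(1)}$ the potential outcomes. With $\sigma^2(a)=\V[Y^{(a)}]$, put
\[
\Delta=\sigma^2(1)-\sigma^2(0).
\]
The absolute and relative differential variances of \citet{boileau} are $\Psi=\Delta/\{\sigma(1)+\sigma(0)\}$ and $\Lambda=1+\Delta/\sigma^2(0)$. The hypotheses $\Delta=0$, $\Psi=0$ and $\Lambda=1$ coincide.

Let $k_l(w,a)$ be the $l$th cumulant of $Y^{(a)}$ given $W=w$. We also write $f_a=k_1(\cdot,a)$ for the conditional mean and $v_a=k_2(\cdot,a)$ for the conditional variance. Define
\[
\delta_l(w)=k_l(w,1)-k_l(w,0),\qquad \Theta_j=\E[\delta_j(W)].
\]
Thus $\delta_1$ is the CATE and $\Theta_1$ is the ATE. The parameter $\Theta_2$ is the contrast of residual variances, whose estimation \citet{boileau} leave for future work. Their second-moment homogeneity hypothesis is
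\[
H_0:\quad \delta_1\text{ is constant and }\Theta_2=0.
\]

\begin{proposition}\label{prop:id}
Suppose the potential outcomes have $j$ finite moments and $\delta_1,\dots,\delta_{j-1}$ are constant. Then $\Theta_j$ is the $j$th cumulant of $Y^{(1)}$ minus that of $Y^{(0)}$. In particular, $\Theta_2=\Delta$ when the CATE is constant.
\end{proposition}

Contrasts with $j\ge3$ can detect heterogeneity that leaves variances unchanged. If $Y^{(1)}-Y^{(0)}$ is independent of $(W,Y^{(0)})$, then every $\delta_l$ is constant and $\Theta_j$ is the $j$th cumulant of the individual treatment effect.

\subsection{Causal Identifiability Conditions}

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, with empirical distribution $P_n$. Put $g_a(w)=P(A=a\mid W=w)$ and $g=g_1$. Throughout we assume consistency, $Y=Y^{(A)}$; conditional exchangeability, $A\perp Y^{(a)}\mid W$; and positivity, $c\le g\le1-c$ for a fixed $c\in(0,1/4]$. The law of $Y^{(a)}$ given $W$ is then the law of $Y$ given $W$ and $A=a$, so every estimand above is a function of $P$. We write
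\[
e_a=2a-1,\qquad H=e_A/g_A(W),\qquad \epsilon=Y-f_A(W).
\]

\section{Inference in a Nonparametric Model}\label{sec:inf}

\subsection{The Efficient Influence Function of the Cumulant Contrasts}

Let $[t^l]$ extract the coefficient of $t^l$ from a formal power series. For $x=(x_1,\dots,x_{l-1})$ define
\[
R_l(y;x)=l!\,[t^l]\exp\Big(ty-\sum_{i<l}\frac{x_it^i}{i!}\Big),\qquad
B_l(x)=l!\,[t^l]\exp\Big(\sum_{i<l}\frac{x_it^i}{i!}\Big).
\]
For example, $R_1=y$, $B_1=0$, $R_2=(y-x_1)^2$ and $B_2=x_1^2$. Every monomial of $B_l$ has at least two factors, and the indices of its factors sum to $l$. Writing $k_{<l}=(k_1,\dots,k_{l-1})$, the definition of cumulants gives
\begin{equation}\label{eq:key}
\E[R_l(Y;x)\mid W=w,A=a]=k_l(w,a)+B_l\big(k_{<l}(w,a)-x\big).
\end{equation}

\begin{proposition}\label{prop:eif}
If $\E[Y^{2j}\mid W,A]$ is bounded, the efficient influence function of $\Theta_j$ in the nonparametric model is
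\[
D_j(O)=H\big\{R_j(Y;k_{<j}(W,A))-k_j(W,A)\big\}+\delta_j(W)-\Theta_j .
\]
In particular, $D_2=H\{\epsilon^2-v_A(W)\}+v_1(W)-v_0(W)-\Theta_2$.
\end{proposition}

\subsection{Estimators}\label{sec:est}

\paragraph{A residualized estimator for arbitrary learners.}
Split the sample into a fixed number of folds of nearly equal size. For a given fold, with empirical distribution $P_n'$, use the other folds to fit $g_n\in[c,1-c]$, variance functions $v_{n,0},v_{n,1}$, and \emph{one} regression function $f_n$ for both arms. With $g_{n,1}=g_n$ and $g_{n,0}=1-g_n$, define weights and weighted means
\[
\omega_{n,a}=\frac{I(A=a)}{g_{n,a}(W)},\qquad M_a[Z]=\frac{P_n'[\omega_{n,a}Z]}{P_n'[\omega_{n,a}]}.
\]
The estimator $\Delta_n$ is the average over folds, weighted by fold size, of
\begin{equation}\label{eq:res}
\sum_{a=0}^1e_a\Big\{M_a[(Y-f_n)^2]-M_a[Y-f_n]^2-M_a[v_{n,a}]+P_n'v_{n,a}\Big\}.
\end{equation}
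Adding constants to $f_n$ or $v_{n,a}$ leaves \eqref{eq:res} unchanged. We therefore measure their errors after centering. Writing $u^\circ=u-\int u\,dP$ and taking maxima over folds, let
\[
r_g=\|g_n-g\|_2,\qquad r_f=\|(f_0-f_n)^\circ\|_4,\qquad r_v=\max_a\|(v_a-v_{n,a})^\circ\|_2 .
\]

\paragraph{A local estimator of every order.}
Now let $W\in[0,1]^d$, and set
\[
m=\lceil\log^5n\rceil,\qquad J=\lceil\log^2n\rceil,\qquad h=1/\lfloor(n/\log^9n)^{1/d}\rfloor .
\]
Partition $[0,1]^d$ into cubes of side $h$ and reserve the first $\lfloor n/\log n\rfloor$ observations for training. In each cube, cut the training observations, in their original order, into groups of size $m$. The $i$th \emph{block} consists of the $i$th group from every cube.

For a variable $Z$, let $S[Z]$ be the function obtained from one block by regressing $Z$, in each cube, on polynomials in $W$ of degree at most $\lfloor d/2\rfloor$. Let $S_a[Z]$ be the same fit using only observations with $A=a$. We use the monomial basis in coordinates rescaled to the unit cube. The fit on a cube is set to zero if its Gram matrix, divided by $m$, has an eigenvalue below $1/m$. \emph{Every use of $S$ or $S_a$ takes a new block.}

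For a polynomial $F(x)$ of degree at most $l$, let $F^\sharp(x^{(1)},\dots,x^{(l)})$ be its polarization. This is the unique symmetric function that is affine in each argument and equals $F(x)$ when all arguments equal $x$. It replaces each monomial by the average of the corresponding products with factors taken from distinct arguments. For example, $R_2^\sharp=(y-x_1^{(1)})(y-x_1^{(2)})$.

Level $l$ of the construction is defined recursively.
\begin{enumerate}
\item Run level $l-1$ separately $l$ times, obtaining estimates $x^{(1)},\dots,x^{(l)}$ of $k_{<l}$. Set
\[
T_l(O)=R_l^\sharp\big(Y;x^{(1)}(W,A),\dots,x^{(l)}(W,A)\big).
\]
At level one, simply set $T_1=Y$.
\item For each $a$, compute $J$ fits $\hat g_a^{(1)},\dots,\hat g_a^{(J)}$ of the form $S[I(A=a)]$. Estimate $1/g_a$ by
\[
\hat\omega_a=\sum_{q=0}^J\prod_{i=1}^q\big(1-\hat g_a^{(i)}\big).
\]
\item Compute $\tilde k_a=S_a[T_l]$ and set
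\[
U_l(O)=e_A\hat\omega_A(W)\{T_l(O)-\tilde k_A(W)\}+\tilde k_1(W)-\tilde k_0(W).
\]
\item Set $\hat k_l(\cdot,0)=\tilde k_0$ and $\hat k_l(\cdot,1)=\tilde k_0+S[U_l]$. Return $(x^{(1)},\hat k_l)$.
\end{enumerate}
The estimator $\Theta_{j,n}$ is the mean of $U_j$ over the observations not reserved for training. It is set to zero if the required blocks cannot be formed. It depends only on the data, $d$ and $j$. Step~4 gives the two arms nearly the same bias, which is what produces cancellation at the next level.

\subsection{Asymptotic Properties of the Estimators}

In the first result, $P$ may change with $n$.

\begin{theorem}\label{thm:al}
\textbf{Asymptotic Linearity:} Suppose the CATE is constant and $\E[\epsilon^4\mid W,A]$ is bounded by a fixed constant. If
\begin{enumerate}
\item $r_g+r_f+r_v=o_P(1)$,
\item $r_g\,r_f^2=o_P(n^{-1/2})$, and
\item $r_g\,r_v=o_P(n^{-1/2})$,
\end{enumerate}
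then $\Delta_n-\Delta=P_nD_2+o_P(n^{-1/2})$. If these three conditions are replaced by $r_f+r_v=O_P(1)$, then
\begin{equation}\label{eq:rate}
\Delta_n-\Delta=O_P\big(n^{-1/2}+r_gr_f^2+r_gr_v\big).
\end{equation}
\end{theorem}

For bounded outcomes and bounded, consistent fits, \eqref{eq:old} implies these conditions. Indeed, take $f_n=\bar Q_n(\cdot,0)$ and $v_{n,a}=\bar Q^2_n(\cdot,a)-\{\bar Q_n(\cdot,a)\}^2$, and use $\|u\|_4^2\le\|u\|_\infty\|u\|_2$. The converse fails. If the noise variance is constant in each arm, then $v_{n,a}=0$ gives $r_v=0$. Errors $r_g,r_f=o_P(n^{-1/6})$ then suffice, whereas equal errors must be $o_P(n^{-1/4})$ in \eqref{eq:old}.

No estimator improves on \eqref{eq:rate} using only the accuracy of the fits.

\begin{theorem}\label{thm:opt}
\textbf{Rate Optimality:} Let $\bar r_g,\bar r_f,\bar r_v\in[0,1]$. Let $\mathcal P$ contain all laws with $W$ uniform on $[0,1]^d$, $|Y|\le1$ and constant CATE for which the fits $g_n=1/2$, $f_n=0$, $v_{n,a}=0$ have errors $r_g\le\bar r_g$, $r_f\le\bar r_f$, $r_v\le\bar r_v$. There is $c'>0$, depending only on $d$, such that
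\[
\inf_{T}\sup_{P\in\mathcal P}P\Big(|T-\Delta|\ge c'\big(n^{-1/2}+\bar r_g\bar r_f^{\,2}+\bar r_g\bar r_v\big)\Big)\ge\frac14,
\]
where the infimum is over all estimators.
\end{theorem}

We turn to smoothness. For $0<t<\infty$, let $\cH^t(L)$ be the H\"older ball on $[0,1]^d$: derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, and those of that order are H\"older with exponent $t+1-\lceil t\rceil$ and constant $L$. Let $\cH^\infty(L)$ be the \emph{constant} functions bounded by $L$.

Fix exponents $\beta,\alpha_l,\nu_l\in(0,\infty]$ with $\nu_l\ge\alpha_l$. The model $\cM_j$ consists of the laws for which $W$ has a density with values in $[c,1/c]$ on $[0,1]^d$, $\E[\exp(|Y|/L)\mid W,A]\le2$, and
\[
g\in\cH^\beta(L),\qquad k_l(\cdot,a)\in\cH^{\alpha_l}(L)\ \ (l\le j),\qquad \delta_l\in\cH^{\nu_l}(L)\ \ (l<j).
\]
Taking $\nu_l=\alpha_l$ imposes no extra smoothness on $\delta_l$, and taking $\nu_l=\infty$ makes it constant. We assume $L\ge2+\max_{l\le j}|k_l^*|$, where $k_l^*$ are the cumulants of the uniform law on $[-1,1]$.

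The threshold involves a minimum over partitions into positive integers. Define
\begin{equation}\label{eq:s}
\rho_l=\min_{q\ge1,\ \lambda_1+\dots+\lambda_q=l}(\alpha_{\lambda_1}+\dots+\alpha_{\lambda_q}),\qquad
s_j=\min\Big\{\beta+\rho_j,\ \min_{1\le i<j}(\nu_i+\rho_{j-i})\Big\}.
\end{equation}
Call estimators $T_n$ \emph{uniformly asymptotically linear with influence function $D_j$} if
\[
\sup_{P\in\cM_j}P\big(\sqrt n\,|T_n-\Theta_j-P_nD_j|>x\big)\to0\quad\text{for every }x>0.
\]

\begin{theorem}\label{thm:main}
\textbf{Exact Smoothness Threshold:} For every $j\ge1$, such estimators exist if and only if $s_j>d/2$. More precisely:
\begin{enumerate}
\item With $s_*=\lfloor d/2\rfloor+1$, uniformly over $\cM_j$,
\[
\Theta_{j,n}-\Theta_j=P_nD_j+O_P\Big((n\log n)^{-1/2}+(n^{-1}\log^9n)^{\min(s_j,s_*)/d}\Big).
\]
The sample variance of $U_j$ is uniformly consistent for $\E[D_j^2]$.
\item If $s_j<d/2$, there is $c'>0$ such that, for all large $n$,
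\[
\inf_T\sup_{P\in\cM_j}P\big(|T-\Theta_j|\ge c'n^{-2s_j/(2s_j+d)}\big)\ge\frac14 .
\]
In particular, no estimator is uniformly root-$n$ consistent.
\item If $s_j=d/2$, no estimator is uniformly asymptotically linear with influence function $D_j$.
\end{enumerate}
Parts 2 and 3 hold even if $W$ is known to be uniform and $|Y|\le1$.
\end{theorem}

For $j=1$ we recover the known ATE threshold, $s_1=\beta+\alpha_1$. Our contribution concerns $j\ge2$. For the residual variance contrast,
\[
s_2=\min(\beta+2\alpha_1,\ \beta+\alpha_2,\ \nu_1+\alpha_1).
\]
For general $j$, suppose that the CATE is constant and that the conditional cumulants of orders $2,\dots,j$ do not depend on $W$. The condition becomes $\beta+j\alpha_1>d/2$, so higher orders tolerate rougher regression functions.

\subsection{Differential Variance Inference}

Taking $j=2$ and $\nu_1=\infty$ gives the result in Table~\ref{tab}.

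\begin{corollary}\label{cor:var}
Consider $\cM_2$ with a constant CATE, and let $s=\beta+\min(2\alpha_1,\alpha_2)$. If $s>d/2$, then $\Theta_{2,n}-\Delta=P_nD_2+o_P(n^{-1/2})$ uniformly. If $s<d/2$, then for some $c'>0$ and all large $n$, every test of $H_0$ against $|\Delta|\ge c'n^{-2s/(2s+d)}$ has maximal type I and type II error probabilities summing to at least $1/2$.
\end{corollary}

Suppose $\E[D_2^2]$ is bounded away from zero. The Wald test based on $\Theta_{2,n}$ then has uniformly correct asymptotic level under $H_0$ whenever $s>d/2$. Its power tends to one along alternatives with $\sqrt n|\Theta_2|\to\infty$ in any model with $s_2>d/2$. It is also consistent against each fixed law with $\Theta_2\ne0$, for any positive exponents. Theorem~\ref{thm:al} yields a Wald test in the same way; a variance estimator is given in its proof.

These conclusions transfer to $\Psi$ and $\Lambda$ near the null. Let $\sigma_n(a)$ be consistent for $\sigma(a)$, with $\sigma(a)$ bounded away from zero. Suppose $\hat\Delta-\Delta=P_nD_2+o_P(n^{-1/2})$ and $\Delta=O(n^{-1/2})$. By Slutsky's lemma, $\hat\Delta/\{\sigma_n(1)+\sigma_n(0)\}$ and $1+\hat\Delta/\sigma_n^2(0)$ are asymptotically linear for $\Psi$ and $\Lambda$, with influence functions $D_2/\{\sigma(1)+\sigma(0)\}$ and $D_2/\sigma^2(0)$.

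Residualizing can also increase precision. Under a constant CATE, $Y-\E[Y^{(a)}]=\epsilon+f_0^\circ(W)$ in arm $a$. Expanding the square shows that the influence function for $\Delta$ in \citet{boileau} is $D_2+2H\epsilon f_0^\circ$. Its variance minus that of $D_2$ is
\[
4\,\E\big[H^2\{f_0^\circ(W)^2v_A(W)+f_0^\circ(W)k_3(W,A)\}\big].
\]
This is nonnegative when the noise has no conditional skewness; otherwise it can have either sign. The outcome model of their second simulation study has standard normal noise and $\V[f_0(W)]=3$. With $g=1/2$, the two asymptotic variances are $56$ and $8$. This is compatible with their efficiency result, which concerns a model with an unrestricted CATE.

The last result shows that the gain is not shared by the ATE, and that the constant CATE in Corollary~\ref{cor:var} cannot be replaced by a merely smooth one.

\begin{proposition}\label{prop:nec}
Consider $\cM_2$ with $s'=\alpha_1+\beta<d/2$. The lower bound in Theorem~\ref{thm:main}(2), with $s'$ in place of $s_j$, holds for the ATE, even if $\nu_1=\alpha_2=\infty$. If $\nu_1<\infty$, it also holds for $\Delta$, even if the CATE is known to be linear.
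\end{proposition}

For example, take a constant CATE, constant noise variances and $d/6<\alpha_1=\beta<d/4$. Then $\Delta$ is root-$n$ estimable and the ATE is not.

\section{Discussion}\label{sec:disc}

We have determined how accurate the nuisance fits, and how smooth the nuisance functions, must be for root-$n$ differential variance inference when effect modifiers are missing. Both answers are weaker than the corresponding requirements for the ATE. The smoothness result extends to residual variances and to all higher cumulants.

Variance comparisons as evidence of heterogeneity go back at least to \citet{cox}, and \citet{ding} study such tests, and covariate adjustment, in experiments. The hypothesis $H_0$ and the doubly robust framework are due to \citet{boileau}. That errors in the mean affect residual variances quadratically is classical \citep{hall,wang}. \citet{jms} show that the $j$th residual cumulant has error of order $j$ under independent noise, and they use cumulant polynomials like $R_j$. \citet{wornbard} compare residual distributions across groups under conditions that make the squared regression error $o_P(n^{-1/2})$. In our setting that squared term cancels between arms. A cubic bias involving one propensity error and two regression errors also arises in the debiasing of nonlinear counterfactual functionals \citep{deep}. We are not aware of earlier work giving the threshold \eqref{eq:s} for $j\ge2$, or the minimax rate \eqref{eq:rate}.

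Several of our tools are borrowed. Independent undersmoothed fits come from \citet{newey} and \citet{mcclean}. Step~4 is a doubly robust learner in the sense of \citet{kennedy23}, and the series in Step~2 parallels the expansion of an inverse in higher-order influence functions \citep{robins08,liu}. Theorem~\ref{thm:opt} uses the structure-agnostic framework of \citet{bkw} and \citet{js}. The lower bounds use mixtures that agree on single observations, following \citet{robins09} and \citet{kennedy24}. For related lower bounds under random designs, see \citet{shen}, \citet{aronow} and \citet{hou}.

The results have limits. Below the threshold, the upper and lower rates in Theorem~\ref{thm:main} differ, and we have not found the minimax rate there. The function $D_j$ is efficient in the nonparametric model, but need not be efficient once contrasts are known to be constant. The expansions for $\Psi$ and $\Lambda$ are claimed only near the null. A test of $\Theta_2=0$ misses alternatives that alter only the CATE, so it complements tests such as those of \citet{lapenta} and \citet{yu}. Finally, the tuning of $\Theta_{j,n}$ was chosen for the proofs and is not suited to realistic sample sizes. The estimator $\Delta_n$ is simple to compute, but we have not studied its finite-sample performance.

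\appendix
\section{Proofs}

Power series in $t$ are taken modulo $t^{j+1}$, and $K_a(t,w)=\sum_{l\le j}k_l(w,a)t^l/l!$. Constants $C$, and those implicit in $\lesssim$, do not depend on $n$, on $w$, or on the law within the model.

\subsection{Proposition~\ref{prop:id}}

\begin{proof}
Let $F(t)=\sum_{l<j}\delta_lt^l/l!$, which does not depend on $W$. Since $\exp K_0$ has constant term one,
\[
\E\exp K_1=\exp(F)\,\E\big[\exp K_0+\delta_j(W)t^j/j!\big]=\exp(F+\Theta_jt^j/j!)\,\E\exp K_0 .
\]
The series $\E\exp K_a$ generates the moments of $Y^{(a)}$. Take logarithms and compare coefficients of $t^j$.
\end{proof}

\subsection{Proposition~\ref{prop:eif}}

\begin{proof}
Consider the submodel $(1+x\phi)\,dP$, with $\phi$ bounded and of mean zero. The derivative of $K_a(t,w)$ at $x=0$ is
\[
\E[\{\exp(tY-K_a(t,w))-1\}\phi(O)\mid W=w,A=a].
\]
Moreover, $j!\,[t^j]\exp(tY-K_a)=R_j(Y;k_{<j})-k_j$. Hence the derivative of $\Theta_j$ is
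\[
\E[H(R_j-k_j)\phi]+\E[(\delta_j-\Theta_j)\phi]=\E[D_j\phi].
\]
The function $D_j$ is square integrable, and it has mean zero by \eqref{eq:key}.
\end{proof}

\subsection{Theorem~\ref{thm:al}}

\begin{proof}
Fix a fold and condition on its nuisance fits. Put
\[
b=(f_0-f_n)^\circ,\qquad u_a=(v_a-v_{n,a})^\circ,\qquad z_a=(b^2)^\circ+u_a .
\]
These functions have mean zero, and $\|z_a\|_2\le r_f^2+r_v$. Because the CATE is constant, $Y-f_n$ differs from $\epsilon+b$ by a constant within each arm. By invariance under constants, the expression in braces in \eqref{eq:res} equals
\begin{equation}\label{eq:dec}
Pb^2+M_a[\epsilon^2-v_a]+P_n'v_a+\big\{M_a[2\epsilon b+z_a]-P_n'u_a-M_a[\epsilon+b]^2\big\}.
\end{equation}
The term $Pb^2$ cancels between arms.

The denominator of $M_a$ is $P(g_a/g_{n,a})+O_P(n^{-1/2})$, where $P(g_a/g_{n,a})$ is at least $c$ and equals $1+O(r_g)$. For any mean-zero function $z$ of $W$,
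\[
|P[\omega_{n,a}z]|=|P[(g_a/g_{n,a}-1)z]|\le r_g\|z\|_2/c .
\]
Also $P[\omega_{n,a}\epsilon]=P[\omega_{n,a}\epsilon b]=0$. When $r_f+r_v=O_P(1)$, Chebyshev's inequality therefore gives
\begin{align*}
M_a[2\epsilon b+z_a]&=O_P\big(r_g(r_f^2+r_v)+n^{-1/2}(r_f+r_v)\big),\\
P_n'u_a&=O_P(n^{-1/2}r_v),\\
M_a[\epsilon+b]^2&=O_P(r_g^2r_f^2+n^{-1}).
\end{align*}
Finally, $\omega_{n,a}(\epsilon^2-v_a)$ has mean zero and bounded variance, so $M_a[\epsilon^2-v_a]=O_P(n^{-1/2})$. Since $r_g\le1$ and $P(v_1-v_0)=\Delta$, this proves \eqref{eq:rate}.

Under conditions 1--3, the braces in \eqref{eq:dec} are $o_P(n^{-1/2})$ and the denominator tends to one. The variable $\{\omega_{n,a}-I(A=a)/g_a\}(\epsilon^2-v_a)$ has mean zero and variance $O(r_g^2)$. Hence \eqref{eq:res} equals $\Delta+P_n'D_2+o_P(n^{-1/2})$. Averaging over folds gives the expansion.

To estimate the variance, put $Z_a=(Y-f_n-M_a[Y-f_n])^2-v_{n,a}$ and take the within-fold sample variance of
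\[
\sum_ae_a\{\omega_{n,a}(Z_a-M_a[Z_a])+v_{n,a}\}.
\]
In arm $a$, we have $Z_a=(\epsilon+b-M_a[\epsilon+b])^2-v_a+u_a$ up to a constant. By the preceding bounds and Markov's inequality, the displayed variable differs from $D_2$ by a constant plus a term of empirical $L_2$ norm $o_P(1)$. For fixed $P$, or when $D_2^2$ is uniformly integrable, its sample variance is therefore consistent for $\E[D_2^2]$.
\end{proof}

\subsection{Theorem~\ref{thm:opt}}

We first give a construction that also serves for Theorem~\ref{thm:main} and Proposition~\ref{prop:nec}.

\paragraph{Laws with prescribed cumulants.}
Under $P^*$, let $W$, $A$ and $Y$ be independent and uniform on $[0,1]^d$, $\{0,1\}$ and $[-1,1]$. Put $K^*=\sum_{l\le j}k_l^*t^l/l!$. Choose polynomials $\psi_1,\dots,\psi_j$ with $\E_{P^*}[Y^i\psi_l(Y)]=I(i=l)$ for $0\le i\le j$. Given $g_a$ and $K_a$, define
\begin{equation}\label{eq:dens}
p(w,a,y)=2g_a(w)\Big\{1+\sum_{l=1}^j\psi_l(y)\,l!\,[t^l]\big(\exp K_a(t,w)-\exp K^*(t)\big)\Big\}.
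\end{equation}
If $g_a$ and the coefficients of $K_a$ are uniformly close to $1/2$ and to those of $K^*$, then $p\ge1/2$. It is then a density with respect to $P^*$, with uniform $W$, propensity score $g_1$ and cumulant series $K_a$. Note that $p$ is linear in the coefficients of $g_a\exp K_a$, including the constant coefficient $g_a$.

\paragraph{Random perturbations.}
Fix $q\ge1$. Choose a smooth $\varphi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{z\in\mathbb Z^d}\varphi(x-z)^{q+1}=1$. To obtain one, take a bump $\varphi_0$ that is positive on $[-1/2,1/2]^d$ and divide it by $\{\sum_z\varphi_0(x-z)^{q+1}\}^{1/(q+1)}$.

Independently for each $z\in\mathbb Z^d$, draw $(\xi_{0,z},\dots,\xi_{q,z})$ uniformly from the sign vectors whose product is one. For an integer $N\ge1$, set
\[
F_i(w)=\sum_z\xi_{i,z}\,\varphi(Nw-z),\qquad 0\le i\le q.
\]
Then $|F_i|\le2^d$ and $F_i\in\cH^\alpha(C_\alpha N^\alpha)$ for every finite $\alpha>0$. At any $z$, the product of a nonempty proper subset of the signs has mean zero. Consequently
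\begin{equation}\label{eq:one}
\E_\xi\prod_{i=0}^qF_i(w)=\sum_z\varphi(Nw-z)^{q+1}=1 .
\end{equation}

For amplitudes $u=(u_0,\dots,u_q)$, write $\bar u=\prod_iu_i$ and $u'=(-u_0,u_1,\dots,u_q)$. Let $\eta$ be a further constant, held fixed when $u$ varies. We use three families, in which all $\lambda_i$ are positive integers.
\begin{enumerate}
\item[(I)] For $\lambda_1+\dots+\lambda_q=j$, take $2g_a=1+e_au_0F_0$ and
\[
K_a=K^*+\sum_{i=1}^qu_iF_it^{\lambda_i}+e_a(\eta-\bar u)t^j .
\]
\item[(II)] For $\lambda_0+\dots+\lambda_q=j$, take $2g_a=1$ and
\[
K_a=K^*+e_au_0F_0t^{\lambda_0}+\sum_{i=1}^qu_iF_it^{\lambda_i}+e_a(\eta-\bar u)t^j .
\]
\item[(III)] For $j=2$, $q=1$, and $\chi(w)=1$ or $\chi(w)=w_1-1/2$, take $2g_a=1+e_au_0\chi F_0$ and
\[
K_a=K^*+(\eta\chi+u_1F_1-e_a\bar u\chi)\,t .
\]
\end{enumerate}
Let $\bar P_u$ be the law of $n$ observations from \eqref{eq:dens}, averaged over the signs.

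\begin{lemma}\label{lem:tv}
There are $c_0,C_0>0$, depending only on $d$ and $j$, with the following property. If $|\eta|\le c_0$, $\max_i|u_i|\le c_0$ and $N^d\ge C_0n$, then in each family
\[
\mathrm{TV}(\bar P_u,\bar P_{u'})\le C_0\,|\bar u|\,nN^{-d/2}.
\]
\end{lemma}

\begin{proof}
Choose $c_0\le1$ so that $p\ge1/2$. For $r$ fixed observations, let $\mathcal L(u)=\E_\xi\prod_{i=1}^rp(o_i)$. This is a polynomial in $u$ whose coefficients have absolute sum at most $C^r$. Negating two coordinates of $u$ preserves $\bar u$ and is equivalent to negating two of the $F_i$, which preserves their joint law. So in every monomial of $\mathcal L$, the exponents are all even or all odd. Only the all-odd monomials change when $u$ is replaced by $u'$, and each is divisible by $\bar u$. Therefore
\begin{equation}\label{eq:odd}
|\mathcal L(u)-\mathcal L(u')|\le2C^r|\bar u| .
\end{equation}

For $r=1$ the difference is zero. By linearity of \eqref{eq:dens}, it suffices to check that the all-odd part of $2g_a\exp K_a$ has mean zero. Remove the factor involving $K^*$ and $\eta$, which depends on neither $u$ nor the signs. In (I) and (II), the $\lambda_i$ already sum to $j$, so higher odd powers vanish modulo $t^{j+1}$. The all-odd part is thus
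\[
e_a\bar u\Big(\prod_{i=0}^qF_i-1\Big)t^j .
\]
In (III), the coefficient of $t^0$ does not involve $u_1$, and every term in the coefficient of $t^2$ has degree two in $u_1$. The all-odd part is $e_a\bar u\chi(F_0F_1-1)t$. Both expressions have mean zero by \eqref{eq:one}.

Now condition on $W_1,\dots,W_n$, whose law is the same under both mixtures. Join two observations if their covariates are within $2/N$ in the maximum norm. Distinct connected components involve signs at disjoint sets of $z$, so both conditional mixtures are products over components. Singletons have equal laws. For a component of size $r\ge2$, inequality \eqref{eq:odd} and $\mathcal L\ge2^{-r}$ bound the squared Hellinger distance by $C^r\bar u^2$.

By counting spanning trees, the expected number of components of size $r$ is at most
\[
\binom nr r^{r-2}(4/N)^{d(r-1)}\le 3^rn\,(4^dn/N^d)^{r-1}.
\]
Squared Hellinger distance is subadditive over products. The squared Hellinger distance between $\bar P_u$ and $\bar P_{u'}$ is therefore at most
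\[
\bar u^2n\sum_{r\ge2}C^r(n/N^d)^{r-1}\lesssim\bar u^2n^2/N^d,
\]
provided $N^d/n$ exceeds a large constant. Hellinger distance bounds total variation.
\end{proof}

We use the following standard consequence. Suppose two mixtures are within total variation $1/2$, and a parameter is at most $x$ on the support of one and at least $x+2y$ on the support of the other. Then any estimator errs by at least $y$ with probability at least $1/4$ under some law in the supports. This follows by comparing the estimator with $x+y$.

In (I) and (II) we take positive amplitudes and set $\eta$ equal to the resulting number $\bar u$. Then
\begin{equation}\label{eq:sep}
\Theta_j=0\ \text{ under }u,\qquad \Theta_j=4\,j!\,\bar u\ \text{ under }u',
\end{equation}
for every choice of signs.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Use (I) with $j=2$. The CATE is zero, so $\Delta=\Theta_2$. Let $c_1>0$ be small.

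First take $\lambda=(1,1)$ and $u=c_1(\bar r_g,\bar r_f,\bar r_f)$. The conditional variances are constant, and all the laws belong to $\mathcal P$. For $N$ large, Lemma~\ref{lem:tv} and \eqref{eq:sep} give a lower bound of order $\bar r_g\bar r_f^{\,2}$.

Next take $\lambda=(2)$ and $u=c_1(\bar r_g,\bar r_v)$. The conditional means vanish, and the same argument gives order $\bar r_g\bar r_v$.

Finally, compare $P^*$ with the law \eqref{eq:dens} having $g=1/2$ and $K_a=K^*+e_ac_1n^{-1/2}t^2$. The chi-square divergence for one observation is $O(c_1^2/n)$, and $\Delta$ differs by $4c_1n^{-1/2}$. The largest of the three orders is at least one third of their sum.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\paragraph{Preliminaries for part 1.}
Replace every exponent by its minimum with $s_*$, enlarging $L$ by a constant factor if necessary. This preserves $\nu_l\ge\alpha_l$, and the new $s_j$ is at least the minimum of $s_*$ and the original $s_j$. Definition \eqref{eq:s} implies
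\begin{equation}\label{eq:ineq}
\rho_{i+l}\le\rho_i+\rho_l,\qquad
\min(\nu_l,s_l)\ge\rho_l,\qquad
\min(\nu_i,s_i)+\rho_{l-i}\ge s_l\quad(i<l).
\end{equation}
The first inequality follows by joining partitions. The other two follow from it and from $\nu_i\ge\alpha_i\ge\rho_i$.

The recursion has fixed depth and uses at most $CJ$ blocks, hence $O(\log^7n)$ observations per cube. Each cube contains on average at least a constant times $\log^8n$ training observations. By Chernoff's inequality and a union bound, all blocks can be formed with probability tending to one, uniformly over $\cM_j$.

Generate the training sample by drawing cube labels and then reading observations from independent infinite sequences, one per cube, each independent and identically distributed with the conditional law given that cube. We analyze the estimator that reads its blocks directly from these sequences. It equals $\Theta_{j,n}$ on the event just described. For this version, groups are independent across blocks and cubes, and repeated runs of a level are independent and identically distributed.

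Below, $\E$ and $\|\cdot\|_p$ include the randomness of the blocks, and $O$ is a new observation. Bounds at a point $w$ hold uniformly in $w$, for each fixed $p\ge2$ and all large $n$.

\begin{lemma}\label{lem:smooth}
Let $Z$ be a function of $O$ and a collection $\cT$ of blocks, with $\E[|Z|^p\mid W,A]$ bounded for every $p$. Let $\hat Z$ be $S[Z]$ or $S_a[Z]$, computed on a new block. Correspondingly, let $\zeta(w)$ be $\E[Z\mid W=w,\cT]$ or $\E[Z\mid W=w,A=a,\cT]$. If $u\in\cH^\alpha(L)$ with $0<\alpha\le s_*$, then
\begin{align*}
|\E\hat Z(w)-u(w)|&\lesssim h^\alpha+\sup_{w'}|\E\zeta(w')-u(w')|,\\
\|\hat Z(w)-u(w)\|_p&\lesssim m^{-1/2}+\sup_{w'}\|\zeta(w')-u(w')\|_p .
\end{align*}
\end{lemma}

\begin{proof}
Consider the $m$ observations of the new block in the cube containing $w$. Let $I_i=1$ for $S$, and $I_i=I(A_i=a)$ for $S_a$. The rescaled covariate density is at least $c^2$, and $g_a\ge c$. So the expected normalized Gram matrix has eigenvalues at least some constant $2c_2>0$. By Hoeffding's inequality for its entries, the empirical matrix has eigenvalues at least $c_2$ on an event $E$ of probability at least $1-C\exp(-m/C)$.

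The cutoff in the definition of the fit ensures $|\hat Z(w)|\le C\sum_i|Z_i|$. By Cauchy--Schwarz, the contribution of $E^c$ to either bound is at most $Cm\exp(-m/C)$, which is smaller than every power of $1/n$.

On $E$, we have $\hat Z(w)=\sum_i\ell_iZ_i$. The weights depend only on $(W_i,I_i)_{i\le m}$, vanish when $I_i=0$, satisfy $|\ell_i|\le C/m$, and reproduce polynomials of degree $\lfloor d/2\rfloor$. Decompose
\[
Z_i=u(W_i)+(\zeta-u)(W_i)+\{Z_i-\zeta(W_i)\}.
\]
By Taylor's theorem, the first terms contribute $u(w)+O(h^\alpha)$. The weights and $E$ are independent of $\cT$, so the mean and the $L_p$ norm of the second contribution are bounded by constant multiples of the respective suprema. Given $\cT$ and $(W_i,I_i)_{i\le m}$, the third terms with $I_i=1$ are independent and centered. Their contribution has mean zero, and its $L_p$ norm is $O(m^{-1/2})$ by the Marcinkiewicz--Zygmund inequality. Finally, $h^\alpha\lesssim m^{-1/2}$.
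\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
\emph{Inverse propensity scores.} Lemma~\ref{lem:smooth} shows that $\bar g_a=\E\hat g_a^{(i)}$ equals $g_a+O(h^\beta)$, and that $\|\hat g_a^{(i)}(w)-g_a(w)\|_p\lesssim m^{-1/2}$. In particular, $\|1-\hat g_a^{(i)}(w)\|_p\le1-c/2$. Independence and telescoping give
\[
\E\hat\omega_a=\frac{1-(1-\bar g_a)^{J+1}}{\bar g_a},\qquad
\Big\|\prod_{i=1}^q(1-\hat g_a^{(i)}(w))-(1-g_a(w))^q\Big\|_p\lesssim q(1-c/2)^{q-1}m^{-1/2}.
\]
Sum over $q$, noting that $(1-c/2)^J$ is smaller than every power of $1/n$. We obtain
\begin{equation}\label{eq:omega}
|g_a(w)\E\hat\omega_a(w)-1|\lesssim h^\beta,\qquad \|g_a(w)\hat\omega_a(w)-1\|_p\lesssim m^{-1/2}.
\end{equation}

\emph{Induction over levels.} Let $b_l=k_l-\E\hat k_l$. We claim that, for $l<j$,
\begin{equation}\label{eq:ind}
|b_l(w,a)|\lesssim h^{\rho_l},\quad
|b_l(w,1)-b_l(w,0)|\lesssim h^{\min(\nu_l,s_l)},\quad
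\|(\hat k_l-k_l)(w,a)\|_p\lesssim m^{-1/2}.
\end{equation}
Fix $l\le j$ and suppose \eqref{eq:ind} holds at all lower levels. Let $\cT$ contain the blocks used in Steps 1--3, and put
\[
V_a(w)=B_l^\sharp\big((k_{<l}-x^{(1)})(w,a),\dots,(k_{<l}-x^{(l)})(w,a)\big).
\]
By \eqref{eq:key} and uniqueness of polarization,
\[
\E[T_l\mid W=w,A=a,\cT]=k_l(w,a)+V_a(w).
\]
Each term of $V_a$ has at least two error factors, so H\"older's inequality gives $\|V_a(w)\|_p\lesssim1/m$. The $x^{(i)}$ are independent with a common mean, and $B_l^\sharp$ is affine in each argument. Hence $\E V_a(w)=B_l(b_{<l}(w,a))$. It follows that
\begin{equation}\label{eq:V}
|\E V_a(w)|\lesssim h^{\rho_l},\qquad |\E V_1(w)-\E V_0(w)|\lesssim h^{s_l}.
\end{equation}
The first bound uses subadditivity of $\rho$. For the second, telescope each monomial between the arms. Each resulting term has one factor $b_i(w,1)-b_i(w,0)$ with $i<l$, and its other factors have indices summing to $l-i$. The term is thus $O(h^{\min(\nu_i,s_i)+\rho_{l-i}})$, and \eqref{eq:ineq} applies.

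All conditional moments of $T_l$ are bounded, so Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:tilde}
|\E\tilde k_a(w)-k_l(w,a)|\lesssim h^{\rho_l},\qquad \|\tilde k_a(w)-k_l(w,a)\|_p\lesssim m^{-1/2}.
\end{equation}
Define $G_l(w)=\E[U_l\mid W=w,\cT]-\delta_l(w)$. Direct calculation gives
\[
G_l=\sum_ae_a(g_a\hat\omega_a-1)\{k_l(\cdot,a)+V_a-\tilde k_a\}+V_1-V_0 .
\]
The function $\hat\omega_a$ is independent of $(V_a,\tilde k_a)$. Therefore \eqref{eq:omega}, \eqref{eq:V} and \eqref{eq:tilde} imply
\begin{equation}\label{eq:G}
|\E G_l(w)|\lesssim h^{\beta+\rho_l}+h^{s_l}\lesssim h^{s_l},\qquad \|G_l(w)\|_p\lesssim1/m .
\end{equation}
If $l<j$, apply Lemma~\ref{lem:smooth} to $U_l$, whose conditional moments are also bounded, with $u=\delta_l$. The fit $S[U_l]$ has bias $O(h^{\min(\nu_l,s_l)})$ and $L_p$ error $O(m^{-1/2})$. Step~4, \eqref{eq:tilde} and \eqref{eq:ineq} now give \eqref{eq:ind} at level $l$. This completes the induction, and \eqref{eq:G} holds at level $j$.

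\emph{Expansion.} Let $P_n^{\mathrm{ev}}$ be the empirical distribution of the observations not used for training, and put $U=D_j+\Theta_j$. Then
\[
\Theta_{j,n}-\Theta_j=P_n^{\mathrm{ev}}D_j+(P_n^{\mathrm{ev}}-P)(U_j-U)+\int G_j\,dP .
\]
The first term differs from $P_nD_j$ by a centered variable of variance $O(1/(n\log n))$.

The variables $U_j$ and $U$ are the same polynomial in $Y$ and the nuisance values, evaluated at the estimates and at the truth. By \eqref{eq:omega}, \eqref{eq:ind} and \eqref{eq:tilde}, $\|U_j-U\|_2\lesssim m^{-1/2}$. The second term thus has second moment $O(1/(nm))$.

The last term has mean $O(h^{s_j})$. The restrictions of $G_j$ to different cubes $Q$ are independent, so its variance is at most
\[
\sum_QP(W\in Q)^2\,\sup_w\|G_j(w)\|_2^2\lesssim\frac{h^d}{m^2}\lesssim\frac1{n\log n}.
\]
This proves the expansion. Uniform consistency of the sample variance follows from $\|U_j-U\|_2\lesssim m^{-1/2}$ and the uniform bound on $\E[U^4]$.
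\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
Return to the original exponents and let $s=s_j\le d/2$. Let $c_1>0$ be small.

If $s=\beta+\rho_j$, use (I) with a partition attaining $\rho_j$ and with $u_0=c_1N^{-\beta}$. Otherwise $s=\nu_i+\rho_{j-i}$ for some $i<j$. In that case use (II) with $\lambda_0=i$, a partition attaining $\rho_{j-i}$, and $u_0=c_1N^{-\nu_i}$. In both cases take $u_l=c_1N^{-\alpha_{\lambda_l}}$ for $1\le l\le q$. Then
\[
\eta=\bar u=c_1^{q+1}N^{-s}.
\]
All exponents used are finite, so functions that the model requires to be constant remain constant. Each perturbation has norm $O(c_1)$ in the relevant H\"older class; in (II) this uses $\nu_i\ge\alpha_i$. For small $c_1$, all the laws therefore lie in $\cM_j$.

If $s<d/2$, choose $N=\lceil n^{2/(2s+d)}\rceil$. Then $N^d/n\to\infty$, and Lemma~\ref{lem:tv} gives total variation at most $C_0c_1^{q+1}\le1/2$. The separation in \eqref{eq:sep} has order $n^{-2s/(2s+d)}$. This proves part 2. Since $\E[D_j^2]$ is bounded on $\cM_j$, it also excludes uniform asymptotic linearity.

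If $s=d/2$, choose $N=\lceil(xn)^{1/d}\rceil$ for a constant $x\ge C_0$. Then
\[
\sqrt n\,\bar u\to c_1^{q+1}x^{-1/2},\qquad \mathrm{TV}(\bar P_u,\bar P_{u'})\le C_0c_1^{q+1}/x .
\]
All amplitudes tend to zero. Thus, uniformly over the signs, $p\to1$ and $D_j$ converges uniformly to its bounded version under $P^*$. That version has variance $\varsigma^2>0$, because $R_j$ is a nonconstant polynomial in $y$.

Suppose $T_n$ were uniformly asymptotically linear with influence function $D_j$. By the Berry--Esseen theorem, $\sqrt n(T_n-\Theta_j)$ would converge to $N(0,\varsigma^2)$ under both mixtures. With $\Phi$ the standard normal distribution function, the event $\{T_n>2\,j!\,\bar u\}$ would then give
\[
2\Phi\big(2\,j!\,c_1^{q+1}x^{-1/2}/\varsigma\big)-1\le C_0c_1^{q+1}/x .
\]
The left side has order $x^{-1/2}$, so this fails for large $x$.
\end{proof}

\subsection{Corollary~\ref{cor:var}}

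\begin{proof}
Here $s_2=s$, so the expansion follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:id}. If $s<d/2$, the preceding proof uses family (I), in which the CATE is zero. By \eqref{eq:sep}, the laws under $u$ satisfy $H_0$ and those under $u'$ have $\Delta=8\bar u$. The two error probabilities of any test sum to at least $1-\mathrm{TV}(\bar P_u,\bar P_{u'})\ge1/2$.
\end{proof}

\subsection{Proposition~\ref{prop:nec}}

\begin{proof}
Use (III) with $u_0=c_1N^{-\beta}$, $u_1=c_1N^{-\alpha_1}$ and $N=\lceil n^{2/(2s'+d)}\rceil$. The conditional variances equal $1/3$, and the CATE is $-2\bar u\chi$. For small $c_1$ and large $n$, Lemma~\ref{lem:tv} gives total variation at most $1/2$. The number $\bar u$ has order $n^{-2s'/(2s'+d)}$.

With $\chi=1$ and $\eta=0$, the laws lie in $\cM_2$ for any $\nu_1$ and $\alpha_2$. The ATE is $-2\bar u$ under $u$ and $2\bar u$ under $u'$.

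With $\chi=w_1-1/2$ and $\eta=c_1$, the laws lie in $\cM_2$ whenever $\nu_1<\infty$. Under $u$,
\[
\Delta=\mathrm{Cov}(f_1-f_0,\,f_1+f_0)=-4\bar u\Big(\frac{c_1}{12}+u_1\int\chi F_1\Big),
\]
and the sign is reversed under $u'$. Since $u_1\to0$ and $F_1$ is bounded, for large $n$ we have $\Delta\le-c_1\bar u/6$ under $u$ and $\Delta\ge c_1\bar u/6$ under $u'$. Both lower bounds follow.
\end{proof}

\end{document}
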